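# Parametrizations Matter: Traps in Registering Frozen Long-Tailed Features by the Matrix Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation-Balanced Learning (RBL) aligns features with a simplex classifier by training a rotation $R=\exp(B-B^T)$. Its analysis shows that the optimal representation is independent of the label distribution. We show that this guarantee cannot be extended to its training rule. We work with frozen features whose dimension equals the number of classes $C$.

**1)** For every rational imbalance ratio above one and all large even $C$, we construct a training set in which all but an arbitrarily small fraction of the samples form an exact simplex. Its loss has no spurious local minimum on the rotation group. Yet gradient flow on $B$, from every sufficiently small initialization, reaches a local minimum that misclassifies every simplex sample of all $C/2$ tail classes. SGD with small square-summable steps fails in the same way with high probability.

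**2)** Such an example must be non-generic. For any analytic loss, a random base rotation almost surely removes all second-order critical points that are artifacts of the exponential. Random directions still have a cost: for simplex features with bounded scale and imbalance, every global minimizer has condition number $\Omega(C^2/\log^2C)$ with high probability, against $O(1)$ on the group.

## 1. Introduction

When a few head classes supply most of the training data, the classifier vectors of the tail classes can merge (Fang et al., 2021). On balanced data they instead form a simplex *Equiangular Tight Frame* (ETF), as part of *Neural Collapse* (Papyan et al., 2020). Yang et al. (2022) therefore fix the classifier to be an ETF. Gao et al. (2023) argue that a fixed direction can be harmful, particularly for a limited backbone. Their method, RBL, learns a rotation that registers the features to the ETF.

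RBL rests on two observations. Its optimal features are balanced for every label distribution. Also, substituting $R=\exp(B-B^T)$ leaves the minimum unchanged, so ordinary SGD can be run on $B$. Both observations concern global minimizers. We ask whether they can be improved to a guarantee for training in a very favorable case, where the features have already collapsed and only the rotation remains to be learned.

The exponential is known to have singular points that can create local minima (Lezcano-Casado, 2019; see also Levin et al., 2024). These points form a null set, so it is not clear whether training ever ends there. We answer the question in two steps.

**First Step** We prove that registration of collapsed features has no spurious local minimum on the rotation group. We then show that in the Lie algebra a singular point can attract a whole neighborhood of $B=0$. At this point each head direction is tied to a tail direction. Correcting the tail would disturb the head, and the head has more weight.

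**Second Step** We determine how robust this failure can be. The exponential can turn a saddle into a local minimum, but it cannot do so to a non-critical point, and a random base rotation almost surely prevents it altogether.

Our contributions, for frozen features of dimension $C$, are as follows:

- We give an example that is benign on the group, on which the RBL update from small initializations loses half of the classes (Thm. 4.1–4.3).
- We prove an $\Omega((\varepsilon+\lambda)^{-2})$ lower bound on the time that small-step SGD needs to escape this example, if features move by $\varepsilon$ and the weight decay is $\lambda$ (Thm. 4.3).
- We prove that the exponential with a random base point preserves second-order criticality for every analytic loss (Thm. 4.4).
- We determine the conditioning for simplex features with a random direction, for even $C$ and bounded scale and imbalance, up to a factor of order $\log^2C$ (Thm. 4.5).

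## 2. Preliminary

**Notations** Let $\mathbf n=\mathbf 1/\sqrt C$ and $m_y=e_y-\mathbf 1/C$. Matrices carry the Frobenius inner product. In dimension $C$, the RBL logits of a feature $f$ are $\sqrt{C/(C-1)}\,(I-\mathbf n\mathbf n^T)Rf$. Up to a multiple of $\mathbf 1$ they equal $Rh$, where $h=\sqrt{C/(C-1)}f$. A training set is a finite multiset of pairs $(h,y)$, and $\mathbb E$ denotes its average. Define
$$\ell(z,y)=\log\sum_je^{z_j}-z_y,\qquad L(R)=\mathbb E\,\ell(Rh,y),\qquad \Phi(T)=L(e^T)$$
for $R\in SO(C)$ and $T\in\mathfrak{so}(C)$. We write $q(z)$ for the softmax. Post-hoc logit adjustment subtracts the log class frequencies from the logits before predicting.

**Definition 2.1 (ETF Data).** A training set is *ETF data* with scale $a>0$ and direction $Q\in O(C)$ if every class occurs and every sample of class $y$ has $h=aQm_y$.

Since $\sum_{j\ne y}(z_j-z_y)=-C\langle z,m_y\rangle$, Jensen's inequality gives
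$$\ell(z,y)\ge\ell_\star:=\log\big(1+(C-1)e^{-a}\big)\quad\text{whenever }\|z\|\le a\|m_y\|,\tag{1}$$
with equality at $z=am_y$. This is the bound in the feature-learning theorem of Gao et al. (2023). On ETF data it is attained by whichever of $Q^T$ and $(I-2\mathbf n\mathbf n^T)Q^T$ is a rotation.

**Derivatives** Define the gradient $G(R)\in\mathfrak{so}(C)$ and the Hessian $\mathcal H_R$ by
$$L(e^{sX}R)=L(R)+s\langle G(R),X\rangle+\tfrac{s^2}{2}\mathcal H_R(X)+o(s^2).$$
A point is *2-critical* if its gradient is zero and its Hessian is positive semidefinite. Put $z=Rh$ and $H=\mathbb E\,(e_y-q(z))z^T$. Then $G=(H^T-H)/2$. At a critical point $H$ is symmetric, and
$$\mathcal H_R(X)=\operatorname{tr}(X^THX)+\mathbb E\operatorname{Var}_{q(z)}(Xz),\tag{2}$$
where $\operatorname{Var}_q(u)=\sum_jq_ju_j^2-(\sum_jq_ju_j)^2$.

The derivative of the exponential at $T$ is $X\mapsto(\mathcal D_TX)e^T$, where $\mathcal D_TX=\int_0^1e^{sT}Xe^{-sT}ds$. The adjoint is $\mathcal D_T^*=\mathcal D_{-T}$. Hence
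$$\nabla\Phi(T)=\mathcal D_T^*G(e^T),\qquad\text{and}\qquad \nabla^2\Phi(T)[X,X]=\mathcal H_{e^T}(\mathcal D_TX)\ \text{ if }G(e^T)=0.\tag{3}$$

**Definition 2.2 (Update Rule).** Given deterministic steps $\eta_t>0$ and weight decay $\lambda\in[0,1]$, draw independent uniform indices $i_t$ and set
$$T_{t+1}=T_t-\eta_t\big(\nabla_T\,\ell(e^{T_t}h_{i_t},y_{i_t})+\lambda T_t\big).$$

This is the rotation update in Def. 4.6 of Gao et al. (2023), written for $T=B-B^T$, with step $\eta_t/4$ and optional weight decay $4\lambda$ on $B$. For $\lambda=0$, its continuous-time limit is the gradient flow $\dot T=-\nabla\Phi(T)$.

## 3. Methodology

### 3.1. Generation of the Training Set

Let $C=2k$ with $k\ge2$. The first $k$ classes are heads and the others are tails. Choose $a>0$ and a rational $w>1$ such that
$$w\,\frac{C-1}{e^a+C-1}\,(k-1-a)>k+a.\tag{4}$$
For any fixed $a$ and $w>1$, this holds for all large $C$. For $C=1000$ and $e^a=999$, it holds when $w\ge2.1$.

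Write $\mathbb R^C=\mathbb R^k\oplus\mathbb R^k$. Let $v_i=e_i-\mathbf 1/k\in\mathbb R^k$ and $\mathbf c=(\mathbf 1,-\mathbf 1)/\sqrt C$, so that
$$m_i=(v_i,0)+\mathbf c/\sqrt C,\qquad m_{k+i}=(0,v_i)-\mathbf c/\sqrt C.$$
Let $P_1$ and $P_2$ be the orthogonal projections onto the spans of the $(v_i,0)$ and of the $(0,v_i)$.

**Regular Samples** Take ETF data with direction $Q=2P_2-I$:
$$h_i=-a\big[(v_i,0)+\mathbf c/\sqrt C\big],\qquad h_{k+i}=a\big[(0,v_i)+\mathbf c/\sqrt C\big].$$
Each head class has $w$ times as many regular samples as each tail class.

**Ambiguous Samples** Give equal mass to the features
$$\nu_0=\sigma(\mathbf 1,0),\qquad\nu_i=\sigma(2v_i,v_i)\quad(1\le i\le k),$$
and label the copies of $\nu_i$ in proportions $q(-\nu_i)$. We fix $\sigma>0$ with $e^{\sigma/k}$ rational, small enough that these features are shorter than the regular ones and that (8) in Appendix C holds.

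For rational $\kappa\in(0,1)$, let $S_\kappa$ consist of a fraction $1-\kappa$ of regular samples and a fraction $\kappa$ of ambiguous samples. All proportions are rational, so $S_\kappa$ is a finite training set.

### 3.2. Pairing in the Lie Algebra

Let $J_0(x,x')=(-x',x)$. Then $J_0^2=-I$ and $e^{\pi J_0}=-I$. At $R=-I$, the regular head samples are perfectly registered and the tail simplex is inverted.

The image of $\mathcal D_{\pi J_0}$ consists of the skew matrices that commute with $J_0$. Each of them moves the head and tail subspaces by equal amounts. Under (4), the cost to the heads exceeds the gain for the tails. The ambiguous samples only supply an initial push toward $\pi J_0$, and their gradient vanishes there.

## 4. Theoretical Analysis

All proofs are in the Appendices.

### 4.1. Landscape on the Group

**Theorem 4.1 (Benign Registration).** *Let $C\ge2$. Suppose every class $y$ occurs and has a single feature $h_y\in\mathbb R^C$, and that the $h_y$ sum to zero and span a hyperplane. Then, for all class frequencies, $L$ has exactly one 2-critical point on $SO(C)$. It is the global minimizer, and its Hessian is positive definite.*

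This covers all ETF data. On the group, insensitivity to the label distribution therefore extends from global minimizers to all local minimizers.

### 4.2. A Trap in the Lie Algebra

**Theorem 4.2 (Trap).** *Assume (4). For every sufficiently small rational $\kappa>0$, the following hold on $S_\kappa$.*

*(a) $L$ has exactly one 2-critical point, its global minimizer. Riemannian gradient flow converges to it from almost every start. If $w<e^a$, it classifies every regular sample correctly, with or without logit adjustment.*

*(b) From every $T_0$ in an open ball around $0$, the gradient flow of $\Phi$ converges to a non-global local minimizer $T_\infty$ with $e^{T_\infty}=-I$. There, every regular tail sample is misclassified, with or without logit adjustment.*

For SGD we also let the features drift. Before $i_t$ is drawn, each feature may be replaced by any vector within distance $\varepsilon\le1$ of its original value, chosen as a function of the past. Put $s_t=\sum_{j<t}\eta_j$.

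**Theorem 4.3 (Escape Time).** *For each training set in Thm. 4.2 there are constants $\tau,K\ge1$, depending only on that set, with the following property. Under Def. 2.2 with drift $\varepsilon$, for every $N$, with probability at least*
$$1-K\Big(\|T_0\|^2+\sum_{t<N}\eta_t^2+(\varepsilon+\lambda)^2s_N\Big),$$
*every regular tail sample is misclassified at every step $t\le N$ with $s_t\ge\tau$, with or without logit adjustment.*

*Remark.* Suppose $\|T_0\|^2+\sum_t\eta_t^2\le\delta/(2K)$ and $\sum_t\eta_t=\infty$. If $\varepsilon=\lambda=0$, the tail is lost forever with probability at least $1-\delta$. Otherwise, with the same probability, it is lost while $\tau\le s_t\le\delta/(2K(\varepsilon+\lambda)^2)$.

### 4.3. Random Directions

The direction in our example is tuned. The next theorem shows that this is unavoidable.

**Theorem 4.4 (Generic Preservation).** *Let $d\ge2$, and let $L$ be any twice continuously differentiable function on $SO(d)$.*

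*(a) If $T$ is 2-critical for $L\circ\exp$, then $e^T$ is critical for $L$.*

*(b) If $L$ is real analytic, then for Haar-almost every $Q\in SO(d)$, every 2-critical point $T$ of $T\mapsto L(e^TQ)$ gives a 2-critical point $e^TQ$ of $L$.*

*Remark.* Replacing $R$ by $RQ$ rotates all features by $Q$. For the data of Thm. 4.1 or 4.2, almost every such rotation makes every local minimizer of $\Phi$ global. Thm. 4.3 still bounds the escape time from below when $Q$ is close to $I$.

Finally, we measure what remains for a typical direction. Let $\operatorname{cond}$ denote the ratio of the largest to the smallest eigenvalue.

**Theorem 4.5 (Typical Conditioning).** *There is an absolute constant $\gamma>0$ such that the following holds for all large $C=2k$. Take ETF data with scale $a$, imbalance ratio $w\ge1$ and Haar-random direction $Q\in SO(C)$. Put $\chi=2w(1+a/C)$.*

*(a) At the minimizer of $L$, $\operatorname{cond}\mathcal H\le\chi$.*

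*(b) With probability at least $1-k^{-2}$, every global minimizer $T$ of $\Phi$ satisfies*
$$\operatorname{cond}\nabla^2\Phi(T)\ge\frac{\gamma\,C^2}{\chi\log^2C}.$$

*(c) For $\delta\in(0,1)$, with probability at least $1-\delta$, some global minimizer has $\operatorname{cond}\nabla^2\Phi\le\chi C^2/\delta^2$.*

## 5. Conclusion

Registration of simplex features in dimension $C$ is benign on the rotation group for every label distribution. The exponential parametrization can break this, and can cost half of the classes from a small initialization. A random base rotation removes exact traps but leaves a nearly quadratic condition number.

Our trap uses frozen or nearly frozen features, no momentum, and an initialization radius that depends on the data. The experiments of Gao et al. (2023) use a trainable backbone and a feature dimension different from $C$, and we make no claim that they were trapped. We also do not prove an upper bound matching Thm. 4.3.

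## A. Related Work

**Trivializations** RBL takes its parametrization from Lezcano-Casado & Martínez-Rubio (2019). The closest earlier work is Lezcano-Casado (2019). It shows that the exponential is a diffeomorphism on its principal domain, warns that minima and saddles can appear on the boundary, and proposes moving the base point during training. Ramasinghe et al. (2026) also discuss the degenerating Jacobian. To our knowledge, no earlier work proves that such a minimum attracts a neighborhood of the origin for a loss that is benign on the group.

**Landscapes under Parametrization** Levin et al. (2024) prove that wherever a parametrization is not open, some smooth cost acquires a spurious local minimum. Their result does not prescribe the cost or locate its basin. In their terminology, Thm. 4.4(a) is the property "2 ⇒ 1", and (b) is an almost-sure form of "2 ⇒ 2". We are not aware of either statement for the exponential.

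**Proof Ideas** The use of a spare direction to certify global optimality comes from the analysis of low-rank factorizations (Journée et al., 2010). So does the idea of excluding bad points for generic data (Boumal et al., 2020). Tracking a flow by SGD is standard stochastic approximation (Benaïm, 1999).

## B. The Proof of Thm. 4.1

*Proof.* Let $\mu_y>0$ be the class frequencies, $z_y=Rh_y$ and $q_y=q(z_y)$.

We first show that the left kernel of $H$ is $\mathbb R\mathbf n$. It clearly contains $\mathbf n$. If $v^TH=0$, then $\sum_y\mu_y\langle v,e_y-q_y\rangle z_y=0$. Up to scale, the only linear relation among the $z_y$ is $\sum_yz_y=0$. So $\mu_y(v_y-\langle v,q_y\rangle)$ does not depend on $y$. It is nonnegative where $v_y$ is largest and nonpositive where $v_y$ is smallest, hence zero. Thus $\max_jv_j=\langle v,q_y\rangle$ for some $y$. Since $q_y$ has positive entries, $v$ is constant.

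Let $R$ be 2-critical. Then $H$ is symmetric, so its row space is $\mathbf n^\perp$. This row space lies in the hyperplane spanned by the $z_y$. Therefore $z_y\perp\mathbf n$ for all $y$.

For a unit vector $v\perp\mathbf n$, take $X=\mathbf nv^T-v\mathbf n^T$. Each $Xz_y$ is a multiple of $\mathbf n$ and has zero variance. By (2), $0\le\mathcal H_R(X)=v^THv$. So $H$ is positive semidefinite with kernel $\mathbb R\mathbf n$.

For $U\in SO(C)$, convexity of $\ell$ gives
$$L(UR)-L(R)\ge\langle H,I-U\rangle=\tfrac12\operatorname{tr}\big((U-I)H(U-I)^T\big).$$
The right side is positive unless $U$ fixes $\mathbf n^\perp$ pointwise, which forces $U=I$. So $R$ is the unique global minimizer. Conversely, a global minimizer exists and is 2-critical.

A nonzero skew matrix $X$ has rank at least two, so $\mathcal H_R(X)\ge\operatorname{tr}(X^THX)>0$. □

## C. The Proof of Thm. 4.2

In Appendices C and D, $\gamma$ and $K$ denote positive constants that may change between occurrences.

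**Lemma C.1.** *On $S_\kappa$ we have $G(-I)=0$, and $\mathcal H_{-I}(Y)>0$ for every nonzero skew $Y$ that commutes with $J_0$.*

*Proof.* By the choice of their labels, the ambiguous samples contribute zero to $H$ at $-I$.

A regular head sample has $z=am_i$ and $e_i-q(z)=\alpha m_i$, where $\alpha=C/(e^a+C-1)$.

A regular tail sample has $z=-a[(0,v_i)+\mathbf c/\sqrt C]$. Let $p$ be the softmax probability of its own class, $p'$ that of each other tail class, and $\bar p$ the total probability of the heads. Then
$$e_{k+i}-q(z)=\beta(0,v_i)-2\bar p\,\mathbf c/\sqrt C,\qquad\beta=1-p+p'<\frac{k}{k-1}.$$

Let $\mu$ be the mass of the regular samples in one tail class. Using $\sum_iv_i=0$ and $\sum_iv_iv_i^T=I-\mathbf 1\mathbf 1^T/k$, we obtain
$$H=a\mu\big[w\alpha P_1-\beta P_2+(w\alpha/2+\bar p)\,\mathbf c\mathbf c^T\big].$$
This is symmetric, so $G(-I)=0$. Conjugation by $J_0$ exchanges $P_1$ with $P_2$, and $\mathbf c\mathbf c^T$ with $\mathbf n\mathbf n^T$. Hence
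$$H+J_0^THJ_0=a\mu\big[(w\alpha-\beta)(P_1+P_2)+(w\alpha/2+\bar p)(\mathbf c\mathbf c^T+\mathbf n\mathbf n^T)\big].$$
By (4), $w\alpha>\frac{k+a}{k-1-a}>\beta$, so this matrix is positive definite. If $Y\neq0$ commutes with $J_0$, then (2) gives
$$\mathcal H_{-I}(Y)\ge\operatorname{tr}(Y^THY)=\tfrac12\operatorname{tr}\big(Y^T(H+J_0^THJ_0)Y\big)>0.\qquad\square$$

**Lemma C.2.** *For small $\kappa>0$, the gradient flow of $\Phi$ from $0$ converges to $T_\star=\pi J_0$.*

*Proof.* **Reduction to a plane.** The training set is invariant under applying the same permutation to both halves of the coordinates and labels. So $\Phi$ is invariant under conjugation by these permutation matrices, and its flow preserves the space of skew matrices that commute with all of them. Each $k\times k$ block of such a matrix is a combination of $I$ and $\mathbf 1\mathbf 1^T$. The space is therefore spanned by
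$$J_1=J_0(P_1+P_2),\qquad J_2=J_0-J_1.$$
These commute, and $\langle J_1,J_2\rangle=0$. With $F(\theta,\phi)=\Phi(\theta J_1+\phi J_2)$, the flow is
$$\dot\theta=-\partial_\theta F/\|J_1\|^2,\qquad\dot\phi=-\partial_\phi F/\|J_2\|^2.$$
Since $J_1\nu_0=0$ and $J_2\nu_i=0$ for $i\ge1$, we can write
$$F=(1-\kappa)F_0(\theta,\phi)+\kappa\big(F_1(\theta)+F_2(\phi)\big),$$
where $F_0$ is the mean loss of the regular samples.

**Regular samples.** Up to a constant shift, a regular sample with index $i$ has logits $xv_i+b\mathbf 1$ on its own half and $-uv_i$ on the other half. Here
$$u=a\sin\theta,\qquad b=-\frac ak\cos\phi,\qquad x=\begin{cases}-a\cos\theta&\text{for heads,}\\ \phantom{-}a\cos\theta&\text{for tails.}\end{cases}$$
Let $\psi(x,u,b)$ be its loss, $p$ the probability of its own class, and $\bar p\le1-p$ the probability of the other half. Differentiation gives
$$\psi_x=-(1-p)+\frac{\bar p}{k},\qquad\psi_u=\frac{\bar p\,(k-1)(1-e^{-u})}{k(k-1+e^{-u})},\qquad\psi_b=-\bar p.\tag{5}$$
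On $[0,\pi]^2$ we have $u\ge0$, so $0\le\psi_u\le\bar pu/k$. For a head sample this gives
$$\partial_\theta\psi=a\sin\theta\,\psi_x+a\cos\theta\,\psi_u\le-a\sin\theta\,(1-p)\,\frac{k-1-a}{k},$$
and (1) gives $1-p\ge\frac{C-1}{e^a+C-1}$. For a tail sample,
$$\partial_\theta\psi=-a\sin\theta\,\psi_x+a\cos\theta\,\psi_u\le a\sin\theta\,\frac{k+a}{k}.$$
In both cases $\partial_\phi\psi=-\bar p\,(a/k)\sin\phi$, and $\bar p$ is bounded away from zero. Weighting heads and tails in the ratio $w:1$ and using (4), we get
$$\partial_\theta F_0\le-\gamma\sin\theta,\qquad\partial_\phi F_0\le-\gamma\sin\phi\qquad\text{on }[0,\pi]^2,\tag{6}$$
with $\gamma$ independent of $\kappa$. By (5), $\partial_\theta F_0=0$ at $\theta=\pi$, and $\partial_\phi F_0=0$ at $\phi=\pi$.

**Ambiguous samples.** The loss of the copies of $\nu$ along $e^{sJ_0}$ has derivative
$$\langle q(e^{sJ_0}\nu)-q(-\nu),\,J_0e^{sJ_0}\nu\rangle.$$
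This vanishes at $s=\pi$, so $F_1'(\pi)=F_2'(\pi)=0$. At $s=0$ and $\nu=\nu_0$ it equals
$$-\sigma\tanh(\sigma/2)<0.\tag{7}$$
For $\nu\perp\mathbf 1$, Taylor expansion shows that, modulo the span of $\nu$ and $\mathbf 1$,
$$q(\nu)-q(-\nu)=\frac{\nu^{\circ3}}{3C}+O(\|\nu\|^5),$$
where $\nu^{\circ3}$ is the entrywise cube. For $i\ge1$, the vector $J_0\nu_i=\sigma(-v_i,2v_i)$ is orthogonal to $\nu_i$ and $\mathbf 1$. So for small $\sigma$,
$$\langle q(\nu_i)-q(-\nu_i),J_0\nu_i\rangle=-\frac{2\sigma^4}{C}\|v_i\|_4^4+O(\sigma^6)<0.\tag{8}$$
Thus $F_1'(0)<0$ and $F_2'(0)<0$.

**Convergence.** Choose $s_0\in(0,\pi)$ such that $F_j'\le F_j'(0)/2$ on $[0,s_0]$ for $j=1,2$. On $[s_0,\pi]$ we have $|F_j'(s)|\le K\sin s$, with $K$ independent of $\kappa$. By (6), for each small $\kappa>0$ there is $\gamma_\kappa>0$ with
$$\partial_\theta F\le-\gamma_\kappa(\pi-\theta),\qquad\partial_\phi F\le-\gamma_\kappa(\pi-\phi)\qquad\text{on }[0,\pi]^2.$$
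The vector field points inward on the edges $\theta=0$ and $\phi=0$, and is tangent to the other two edges. The flow from $(0,0)$ therefore stays in the square and converges to $(\pi,\pi)$. □

The point $T_\star$ lies on a manifold of matrices with exponential $-I$. The next lemma controls motion along this manifold. Near $T_\star$, define the smooth maps
$$J(T)=T(-T^2)^{-1/2},\qquad Y(T)=T-\pi J(T),$$
$$V(T)=\|J(T)-J_0\|^2+\Phi(T)-\Phi(T_\star).$$

**Lemma C.3.** *On a small closed ball around $T_\star$ we have $e^T=-e^{Y}$, and:*

*(i) $\gamma\|Y\|^2\le\Phi(T)-\Phi(T_\star)\le K\|Y\|^2$ and $\gamma\|Y\|\le\|\nabla\Phi(T)\|\le K\|Y\|$;*

*(ii) $\gamma\|T-T_\star\|^2\le V(T)\le K\|T-T_\star\|^2$;*

*(iii) $\langle\nabla V,\ \nabla\Phi+\mathcal D_T^*E+\lambda T\rangle\ge-K(\|E\|+\lambda)^2$ for all skew $E$ and all $\lambda\ge0$.*

*Proof.* The polar factor $J=J(T)$ is skew, satisfies $J^2=-I$, and commutes with $T$. Hence $Y$ commutes with $J$, and $e^T=-e^Y$.

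By Lem. C.1 and compactness, $\mathcal H_{-I}(X)\ge\gamma\|X\|^2$ whenever a skew $X$ commutes with some $J$ close enough to $J_0$. Taylor expansion of $L(-e^Y)$, together with $e^{T+sY}=-e^{(1+s)Y}$, gives
$$\Phi(T)-\Phi(T_\star)=\tfrac12\mathcal H_{-I}(Y)+O(\|Y\|^3),\qquad\langle\nabla\Phi(T),Y\rangle=\mathcal H_{-I}(Y)+O(\|Y\|^3).$$
Also $\|\nabla\Phi(T)\|\le\|G(-e^Y)\|\le K\|Y\|$. This proves (i). Part (ii) follows because $T-T_\star=\pi(J-J_0)+Y$ and both $J$ and $Y$ are Lipschitz.

For (iii), we claim that $DJ(T)\circ\mathcal D_T^*=0$ when $T=\pi J$. Split a skew $X$ as $X_++X_-$, where $X_+$ commutes and $X_-$ anticommutes with $J$. Then
$$\mathcal D_{\pi J}^*X=X_++X_-\int_0^1e^{2\pi sJ}ds=X_+.$$
Moreover $\pi J+sX_+=J(\pi I-sJX_+)$, and the second factor is symmetric positive definite for small $s$. So the polar factor stays equal to $J$, which proves the claim.

By smoothness, $\|DJ(T)\circ\mathcal D_T^*\|\le K\|Y\|$ near $T_\star$. With $W=\|J-J_0\|^2$, this gives
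$$|\langle\nabla W,\mathcal D_T^*X\rangle|\le K\|J-J_0\|\,\|Y\|\,\|X\|.$$
Take $X=G(e^T)$ and use (i). After shrinking the ball, $\langle\nabla V,\nabla\Phi\rangle\ge\gamma\|Y\|^2$.

Since $J$ is invariant under positive scaling, $\langle\nabla W,T\rangle=0$. The remaining terms in (iii) are therefore at most $K\|Y\|(\|E\|+\lambda)$ in absolute value. Completing the square proves (iii). □

*Proof of Thm. 4.2.* (a) As $\kappa\to0$, the loss and its first two derivatives converge uniformly to those of the regular loss. By Thm. 4.1, the regular loss has a single 2-critical point $R_0$, with positive definite Hessian. Limits of 2-critical points are 2-critical. So for small $\kappa$, all 2-critical points lie in a small geodesic ball around $R_0$ on which $L$ is strictly geodesically convex. There is thus exactly one, and it is the global minimizer.

At this minimizer the regular logits tend to $am_y$ as $\kappa\to0$, and the head-to-tail frequency ratio tends to $w$. Every margin, adjusted or not, has limit at least $a-\log w$. This proves the classification claim.

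The gradient flow of an analytic function on a compact analytic Riemannian manifold converges to a critical point (Łojasiewicz, 1984). For a diffeomorphism, the points converging to fixed points with an eigenvalue of modulus above one form a null set (Lee et al., 2019). Applying this to the time-one map shows that the limit is 2-critical for almost every start.

(b) By Lem. C.3(iii) with $E=0$ and $\lambda=0$, $V$ does not increase along the flow. By (ii), a trajectory that comes close enough to $T_\star$ remains in a smaller concentric ball. By (i), $\Phi-\Phi(T_\star)$ and $\|\nabla\Phi\|$ then decay exponentially. So the trajectory converges to a point with $Y=0$. By (i) this point is a local minimizer, and its exponential is $-I$.

Lem. C.2 and continuous dependence on the initial point show that this happens for all $T_0$ near $0$. The limit is not global, since the unique minimizer of $L$ is near $R_0\ne-I$.

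At $-I$, the correct logit of a regular tail sample is smaller by $a$ than every other tail logit. All tail classes have the same frequency in $S_\kappa$, so logit adjustment preserves this gap. □

## D. The Proof of Thm. 4.3

*Proof.* Choose $r>0$ such that Lem. C.3 holds on the ball of radius $2r$ around $T_\star$. Take $r$ small enough that every regular tail sample is misclassified whenever $\|T-T_\star\|\le r$ and $\varepsilon\le r$. By Lem. C.3(ii), there are $V_0>0$ and $r_0\in(0,r)$ such that, on that ball,
$$V(T)<V_0\ \Rightarrow\ \|T-T_\star\|<r,\qquad\|T-T_\star\|\le r_0\ \Rightarrow\ V(T)\le V_0/2.$$
Let $\bar T$ be the flow from $0$. By Lem. C.2, choose $\tau\ge1$ with $\|\bar T(s)-T_\star\|\le r_0/2$ for all $s\ge\tau$.

Put $\Delta=\|T_0\|^2+\sum_{t<N}\eta_t^2+(\varepsilon+\lambda)^2s_N$. We may assume $s_N\ge\tau$, so that $\varepsilon+\lambda\le\sqrt\Delta$. By enlarging $K$, we may also assume that $\Delta$ is below any fixed positive constant.

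By (3), the update has the form
$$T_{t+1}=T_t-\eta_t\big(\nabla\Phi(T_t)+\mathcal D_{T_t}^*E_t+\lambda T_t+\xi_t\big).$$
Here $E_t$ is the change in $G$ caused by the drift, so $\|E_t\|\le K\varepsilon$. The $\xi_t$ are martingale differences with $\|\xi_t\|\le K$.

**Arrival.** Let $t_0$ be the first step with $s_{t_0}\ge\tau$. Then $s_{t_0}\le\tau+1$, and the iterates up to $t_0$ lie in a fixed ball on which $\nabla\Phi$ is Lipschitz. The discrete Grönwall inequality gives
$$\|T_{t_0}-\bar T(s_{t_0})\|\le K\Big(\|T_0\|+\sum_{t<t_0}\eta_t^2+\varepsilon+\lambda+\max_{t\le t_0}\Big\|\sum_{j<t}\eta_j\xi_j\Big\|\Big).$$
The deterministic terms are $O(\sqrt\Delta)$. By Doob's inequality, the maximum has second moment at most $K\Delta$. So $\|T_{t_0}-T_\star\|\le r_0$ except with probability $K\Delta$.

**Confinement.** While $\|T_t-T_\star\|\le r$, the next step has length at most $K\sqrt\Delta\le r$. Taylor's theorem and Lem. C.3(iii) give
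$$V(T_{t+1})\le V(T_t)+K\eta_t(\varepsilon+\lambda)^2+K\eta_t^2-\eta_t\langle\nabla V(T_t),\xi_t\rangle.$$
Sum from $t_0$, stopping at step $N$ or at the first exit from the ball of radius $r$. The last terms form a martingale with second moment at most $K\Delta$. Except with probability $K\Delta$, its absolute value never exceeds $V_0/4$.

When both good events occur, $V\le3V_0/4+K\Delta<V_0$ up to and including the stopping time. So no exit occurs, and the choice of $r$ finishes the proof. □

## E. The Proof of Thm. 4.4

*Proof.* Formula (3) holds for any such $L$.

(a) Put $R=e^T$ and $G=G(R)$. Since $\mathcal D_T^*G=0$,
$$0=[T,\mathcal D_T^*G]=-\int_0^1\frac{d}{ds}\big(e^{-sT}Ge^{sT}\big)\,ds=G-R^{-1}GR.$$
So $G$ commutes with $R$, and so does the skew matrix $A=[T,G]$.

The curve $T(s)=e^{sA}Te^{-sA}$ therefore satisfies $e^{T(s)}=R$. Let $Z=T'(0)=[A,T]$. Since $\Phi$ is constant on the curve and $\nabla\Phi(T)=0$, we have $\nabla^2\Phi(T)[Z,Z]=0$. The Hessian is positive semidefinite, so $\nabla^2\Phi(T)[Z,\cdot\,]=0$.

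On the other hand, $\Phi((1+t)T(s))=L(e^{tT(s)}R)$. Its $t$-derivative at $t=0$ is $\langle G,T(s)\rangle$. Differentiating in $s$ at $s=0$ gives
$$0=\nabla^2\Phi(T)[Z,T]=\langle G,[A,T]\rangle=\langle A,[T,G]\rangle=\|A\|^2.$$
Thus $G$ commutes with $T$, and $G=\mathcal D_T^*G=0$.

(b) The critical set of $L$ is a compact real analytic set. Such a set is a finite union of smooth submanifolds $\mathcal Z_j$ (Bierstone & Milman, 1988). Consider
$$\Gamma_j:\mathfrak{so}(d)\times\mathcal Z_j\to SO(d),\qquad\Gamma_j(T,R)=e^{-T}R.$$
By Sard's theorem, almost every $Q$ is a regular value of every $\Gamma_j$. Fix such a $Q$, and let $T$ be 2-critical for $\Phi_Q(T)=L(e^TQ)$. By (a), applied to $R\mapsto L(RQ)$, the point $R=e^TQ$ lies in some $\mathcal Z_j$. Also $\Gamma_j(T,R)=Q$.

Write the tangent vectors of $\mathcal Z_j$ at $R$ as $AR$. The derivative of $\Gamma_j$ sends $(X,AR)$ to $e^{-T}(A-\mathcal D_TX)R$. It is surjective, so every skew matrix has the form $A-\mathcal D_TX$.

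The gradient of $L$ vanishes on $\mathcal Z_j$, so each such $A$ lies in the kernel of the Hessian. Hence
$$\mathcal H_R(A-\mathcal D_TX)=\mathcal H_R(\mathcal D_TX)=\nabla^2\Phi_Q(T)[X,X]\ge0.\qquad\square$$

## F. The Proof of Thm. 4.5

*Proof.* (a) The minimizer is $R=Q^T$. There $z_y=am_y$ and $H=a\alpha\sum_y\mu_ym_ym_y^T$, with $\alpha$ as in Lem. C.1 and class frequencies $\mu_y$.

The vector $u=Xz_y$ is orthogonal to $m_y$, so $u_y$ is the mean of its entries. Each incorrect class has probability $\alpha/C$. Thus
$$0\le\operatorname{Var}_{q(z_y)}(u)\le\frac\alpha C\sum_j(u_j-u_y)^2\le\frac\alpha C\|u\|^2.$$
By (2), $\mathcal H_R(X)$ lies between $1$ and $1+a/C$ times $a\alpha\sum_y\mu_y\|Xm_y\|^2$. Finally, for skew $X$,
$$\sum_y\|Xm_y\|^2=\|X\|^2-\|X\mathbf n\|^2\in\big[\tfrac12\|X\|^2,\ \|X\|^2\big].$$
This proves (a).

(b) The rotation $R$ is Haar distributed. We use two published facts.

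- Its eigenangles $0<\theta_1<\dots<\theta_k<\pi$ form a determinantal process on $[0,\pi]$ with kernel $\frac1\pi\big(1+2\sum_{j=1}^{k-1}\cos jx\cos jy\big)$ (Meckes, 2019, Ch. 3).
- The number of points of such a process in an interval is distributed as a sum of independent Bernoulli variables (Hough et al., 2006).

An interval with expected count $x$ is therefore empty with probability at most $e^{-x}$.

The intensity of the process is $\frac1\pi\big(k+\sum_{j=1}^{k-1}\cos2jx\big)$. Divide $[0,\pi]$ into $M=\lfloor k/(4\log k)\rfloor$ equal intervals. Each has expected count at least $4\log k-(1+\log k)/\pi\ge3\log k$. With probability at least $1-k^{-2}$, none is empty. Then $\theta_1$, $\pi-\theta_k$ and all consecutive gaps are at most $g=2\pi/M$. For large $k$ we have $g\le1$.

Any skew $T$ with $e^T=R$ has eigenvalues $\pm i\lambda_j$, where $\lambda_j=\theta_j+2\pi n_j$ for integers $n_j$. The map $X\mapsto[T,X]$ on $\mathfrak{so}(2k)$ is skew-adjoint. Its eigenvalues are $i\omega$, where $\omega=0$ or $\omega=\pm\lambda_j\pm\lambda_l$ with $j<l$. So the singular values of $\mathcal D_T$ are $|2\sin(\omega/2)/\omega|$, read as $1$ at $\omega=0$.

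Some $\omega$ lies within $3g$ of a nonzero multiple of $2\pi$:

- if $n_j\ne n_{j+1}$ for some $j$, take $\lambda_{j+1}-\lambda_j$;
- if all $n_j$ equal the same nonzero integer, take $\lambda_1+\lambda_2$;
- if all $n_j$ are zero, take $\lambda_{k-1}+\lambda_k$.

Thus $\mathcal D_T$ has a singular value at most $3g/(2\pi-3g)\le g$, and another equal to $1$. By (3) and (a), $\operatorname{cond}\nabla^2\Phi(T)\ge1/(\chi g^2)$. Since $g=O(\log C/C)$, this proves (b).

(c) The intensity is at most $C/\pi$. So with probability at least $1-\delta$, we have $\theta_k\le\pi(1-\delta/C)$. Take the logarithm with all $n_j=0$. Then $|\omega|/2\le\theta_k$ for every $\omega$.

Since $\sin x/x\ge1-x/\pi$ on $(0,\pi]$, all singular values of $\mathcal D_T$ lie in $[\delta/C,1]$. Now (3) and (a) give the claim. □
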